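\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Farsighted Players and Potential Optima\\ in the Network Design Game on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mamageishvili and Mihal\'ak showed that in the multicast network design game with fair cost sharing on an undirected ring, myopic players who arrive one by one build a network of at most twice the optimum cost. We determine how this guarantee deteriorates when the players plan ahead. If every player looks $k$ moves ahead, her own included, the worst-case ratio on rings is $H_k-1+o(1)$ as $k\to\infty$, where $H_k$ is the $k$-th harmonic number. For $n$ fully farsighted players, the sequential price of anarchy on rings is $H_n-1+o(1)$. The lower bound is a multicast game with a unique outcome, and the upper bound holds for arbitrary terminal pairs and arbitrary tie-breaking.
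For fully farsighted players who move in the best order, we prove a tight bound of $2$ on rings, and a lower bound of $\Omega(\log\log n)$ for multicast games on rings with non-crossing chords.
Finally, we prove the conjecture of Mamageishvili and Mihal\'ak that the potential-optimum price of anarchy of multicast games on rings can be arbitrarily close to $2$. Its worst-case value for $n$ players is $2-(\ln\ln n+O(1))/\ln n$.
\end{abstract}

\section{Introduction}

In a network design game, each of $n$ players selects a path between her two terminals in a graph with edge costs, and the cost of every edge is split evenly among its users. In a \emph{multicast} game, one terminal is common to all players. All graphs in this paper are undirected.

A Nash equilibrium can cost $n$ times the optimum, whereas a minimizer of the potential function of the game is an equilibrium that costs at most $H_n=1+\frac12+\cdots+\frac1n$ times the optimum~\cite{original}. Kawase and Makino~\cite{popos} studied the worst ratio for such minimizers, the \emph{potential-optimum price of anarchy}. A recent preprint bounds it by $O(\log\log n)$ for multicast games~\cite{rerouting}.

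Another line of work lets the players choose one after another. A \emph{myopic} player takes the path that is cheapest at the moment of her arrival~\cite{chekuri,charikar}. A \emph{farsighted} player anticipates all later moves, which leads to subgame-perfect equilibria and to the \emph{sequential price of anarchy} of Paes Leme et al.~\cite{curse}. They bound it by $O(\log n)$ for cost sharing games in which every strategy is a single resource and there are no ties. For general fair cost sharing games, Bil\`o et al.~\cite{anomalies} place it between $n+1-H_n$ and $n$. Groenland and Sch\"afer~\cite{lookahead} interpolate between the two kinds of players by a \emph{lookahead} parameter $k$, and identify symmetric cost sharing games in which more lookahead is beneficial. For scheduling games, the effect of lookahead is studied in~\cite{rationality}, and the effect of choosing the order in~\cite{scheduling}.

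On rings, Fanelli et al.~\cite{ring} showed that the price of stability is $\frac32$. Mamageishvili and Mihal\'ak~\cite{MM} analyzed the multicast case. They proved that myopic players lose a factor of at most $2$ in every order and at most $\frac{26}{19}$ in the best order, and that the potential-optimum price of anarchy is at most $2$. For multicast games on arbitrary graphs they proved that myopic players lose at most $4$ in the best order, which also follows from~\cite{ignorance}. They made two conjectures. The first is that $\frac{26}{19}$ can be replaced by $\frac43$, and a machine-checked proof of this is reported in~\cite[Section 10.2.3]{laif}. The second is that the bound of $2$ for potential optima is tight. They supported it with a computed lower bound of $1.99992$.

We examine how far these bounds can be extended or improved. Our main result is that the bound of $2$ for arbitrary orders depends on myopia. With lookahead $k$, the worst-case ratio on rings is $H_k-1+o(1)$ (Theorem~\ref{thm:main}). Hence farsighted players can lose a logarithmic factor even though they have a common target, only two paths each, and no ties to exploit. We know of no earlier bound for farsighted players on rings other than the general upper bound of $n$.

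We then consider the best order of farsighted players. On rings the tight bound is $2$ (Theorem~\ref{thm:best}), compared with $\frac43$ for myopic players in multicast games. For multicast games on general graphs, the bound of $4$ has no constant counterpart (Theorem~\ref{thm:chords}). Finally, we prove the second conjecture of~\cite{MM}, and show that for $n$ players the bound of $2$ can be lowered by $(\ln\ln n+O(1))/\ln n$ and no more (Theorem~\ref{thm:popoa}).

\section{Preliminaries}

A \emph{network design game} is given by a graph with edge costs $c_e\ge0$ and by $n$ players, each with two distinct terminals. A \emph{profile} assigns to every player a simple path between her terminals. If $n_e$ players use edge $e$, each of them pays $c_e/n_e$ for it. The \emph{cost} of a profile is the total cost of the used edges, and its \emph{potential} is $\sum_e c_eH_{n_e}$, where $H_0=0$. We assume that the optimum (minimum) cost is positive, and call the cost of a profile divided by the optimum cost its \emph{ratio}. The \emph{potential-optimum price of anarchy} (POPoA) is the largest ratio of a profile of minimum potential. We write $x^+=\max\{x,0\}$.

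In a \emph{ring game} the graph is a cycle, so every player has two complementary paths. In upper bounds we fix an optimum profile $O=(O_i)$, scale its cost to $1$, and denote by $E(O)$ its edge set and by $K$ the total cost of the other edges. Every profile costs at most $1+K$, and a player $i$ who does not take $O_i$ uses all edges outside $E(O)$.

For \emph{multicast} games on a ring we use the normal form of~\cite{MM}, in which every vertex other than the common target $t$ is the source of exactly one player. It is obtained by inserting edges of cost $0$ and merging edges in series. The players are $0,\ldots,n-1$, and the edges $0,\ldots,n$ have costs $a_0,\ldots,a_n$. Player $i$ goes either \emph{left}, along edges $0,\ldots,i$, or \emph{right}, along edges $i+1,\ldots,n$. Every profile leaves at most one edge unused.

An order of the players defines a \emph{sequential game}: each player sees the earlier choices, chooses a path once, and pays her cost in the final profile. We consider subgame-perfect equilibria (SPE) in pure strategies. The \emph{sequential price of anarchy} is the largest ratio of an SPE outcome over all orders, and the \emph{sequential price of stability} is the smallest. In a \emph{$k$-lookahead outcome}~\cite{lookahead}, every player considers the sequential game in which the earlier paths are fixed, she and the next $k-1$ players move (or all remaining players, if there are fewer), and nobody arrives afterwards. She makes her move according to some SPE of this game. The case $k=1$ is myopic play, and every SPE outcome is an $n$-lookahead outcome.

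\paragraph{Committed sets.} We control equilibria by a backward induction similar to the one used for single resources in~\cite{curse}. Fix a sequential game, possibly with some paths fixed in advance, and an SPE of it. Designate one path for every player, and say that she \emph{complies} if she takes it. A set $S$ of players is \emph{committed} if the following holds: after every history in which all members of $S$ who have moved have complied, the equilibrium continuation makes the remaining members of $S$ comply. The empty set is committed.

\begin{lemma}\label{lem:commit}
Let $S$ be committed and let $T$ be disjoint from $S$. Suppose that every $i\in T$ pays strictly less in each profile in which $S\cup T$ complies than in each profile in which $S$ complies and $i$ does not. Then $S\cup T$ is committed.
\end{lemma}

\begin{proof}
We use backward induction over the histories in which no member of $S\cup T$ has failed to comply. It suffices to show that the equilibrium move leads to another such history. This is clear if the mover is outside $S\cup T$, and it holds for a mover in $S$ because $S$ is committed. Let the mover be $i\in T$. If she complies, then by induction all of $S\cup T$ complies. If she does not, $S$ still complies. By assumption she strictly prefers to comply.
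\end{proof}

\section{Sequential Price of Anarchy on Rings}

\begin{theorem}\label{thm:main}
There is a sequence $\varepsilon_k\to0$ such that the following holds for all $1\le k\le n$.
\begin{enumerate}
\item[(a)] There are a multicast game with $n$ players on a ring and an order for which the $k$-lookahead outcome is unique and has ratio greater than $H_k-1$.
\item[(b)] In every ring game with $n$ players, every $k$-lookahead outcome of every order has ratio at most $\min\{H_k+1,\ H_k-1+\varepsilon_k\}$.
\end{enumerate}
In particular, the worst-case sequential price of anarchy on rings is $H_n-1+o(1)$, both for multicast games and for arbitrary terminal pairs.
\end{theorem}

For $k=1$, part (b) gives the bound of $2$ from~\cite{MM}.

\subsection{Lower bound for multicast games}

Let the players move in the order $n-1,n-2,\ldots,0$, and define
\[
\lambda_i=\sum_{l=0}^{i}\frac{a_l}{i-l+1},\qquad \rho_i=\sum_{l=i+1}^{n}\frac{a_l}{l}.
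\]
Player $i$ pays $\lambda_i$ if exactly the players $0,\ldots,i$ go left, and she pays $\rho_i$ if everybody goes right. A player who goes left could pay much less than $\lambda_i$ if the later players split between the two directions, because those who go right share her edges too. The next lemma shows that in equilibrium this never makes going left worthwhile.

\begin{lemma}\label{lem:right}
Suppose that all edge costs are positive and $\lambda_i>\rho_i$ for all $i$. Then for every $i$, in every SPE of the subgame in which players $n-1,\ldots,i+1$ have gone right, all remaining players go right.
\end{lemma}

\begin{proof}
We use induction on the number of remaining players. If player $i$ goes right, then by induction all later players do so, and she pays $\rho_i$. We show that she pays more by going left. If all later players follow her to the left, she pays $\lambda_i>\rho_i$.

Otherwise, let $j<i$ be the last player to go right in the equilibrium continuation, so that players $0,\ldots,j-1$ go left. Let $d\ge1$ be the number of players among $j+1,\ldots,i$ who go left. Every edge $l\le j$ has exactly $d+j-l$ users, so player $i$ pays at least
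\[
\sum_{l=0}^{j}\frac{a_l}{d+j-l}\;>\;\Lambda:=\sum_{l=0}^{j}\frac{a_l}{d+j-l+1}.
\]
Consider the subgame that starts with the move of $j$ in this continuation, and designate the left paths for $T=\{0,\ldots,j\}$. If $T$ complies, each of its members pays at most $\Lambda$. A member of $T$ who goes right uses all edges $l>i$. Such an edge has at most $l$ users in any profile of the subgame, since players $l,\ldots,n-1$ have gone right and do not use it. So this member pays at least $\rho_i$.

If $\Lambda<\rho_i$, then $T$ would be committed by Lemma~\ref{lem:commit}, and $j$ would go left. Hence $\Lambda\ge\rho_i$, and player $i$ pays more than $\rho_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First let $k=n$. For a small $\eta>0$, define
\begin{equation}\label{eq:costs}
a_0=1,\qquad a_i=\frac{i}{i+1}\sum_{l=0}^{i-1}\frac{a_l}{(i-l)(i-l+1)}\quad(1\le i<n),\qquad a_n=n\lambda_{n-1}-\eta .
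\end{equation}
All costs are positive, and for $1\le i<n$,
\[
\lambda_i-\lambda_{i-1}=a_i-\sum_{l=0}^{i-1}\frac{a_l}{(i-l)(i-l+1)}=-\frac{a_i}{i}=\rho_i-\rho_{i-1}.
\]
Since $\lambda_{n-1}-\rho_{n-1}=\eta/n$, we get $\lambda_i-\rho_i=\eta/n$ for all $i$. By Lemma~\ref{lem:right}, everybody goes right in every $n$-lookahead outcome. The cost of this profile is
\begin{equation}\label{eq:outcome}
\sum_{i=0}^{n-1}\rho_i=\sum_{i=0}^{n-1}\lambda_i-\eta=\sum_{l=0}^{n-1}a_lH_{n-l}-\eta .
\end{equation}

Let $A_m=a_0+\cdots+a_{m-1}$. The optimum costs at most $A_n$, since everybody could go left. For any weights $w_l$, summation by parts gives
\[
\sum_{l=0}^{i-1}a_lw_l=A_iw_{i-1}+\sum_{m=1}^{i-1}A_m(w_{m-1}-w_m).
\]
Consequently, if $A_m\ge mA_i/i$ for all $m\le i$, then $\sum_{l<i}a_lw_l$ is at most $\frac{A_i}{i}\sum_{l<i}w_l$ for nondecreasing weights, and at least this value for nonincreasing weights.

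We claim that $A_1/1\ge A_2/2\ge\cdots\ge A_n/n$. Suppose that this holds up to some $i<n$. The weights of $a_0,\ldots,a_{i-1}$ in~\eqref{eq:costs} increase with $l$ and sum to less than $1$. Thus $a_i\le A_i/i$, which gives $A_{i+1}/(i+1)\le A_i/i$ and proves the claim. For the decreasing weights $H_{n-l}$ we now obtain
\[
\sum_{l=0}^{n-1}a_lH_{n-l}\ \ge\ \frac{A_n}{n}\sum_{m=1}^{n}H_m=A_n\Big(H_n-1+\frac{H_n}{n}\Big).
\]
By~\eqref{eq:outcome}, the ratio exceeds $H_n-1$ when $\eta$ is small.

If $k<n$, take the game for $k$ players and insert $n-k$ further players next to $t$, using edges of cost $0$. Let them move first. Each has one free path and one path of positive cost, and takes the free one. This does not affect the costs of the last $k$ players, who see the game to its end.
\end{proof}

For example, for two players the costs in~\eqref{eq:costs} tend to $1,\frac14,\frac32$ as $\eta\to0$, and the ratio tends to $\frac75$.

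\subsection{Upper bound for arbitrary terminal pairs}

The proof removes players one at a time, as in the bound of $H_n$ for strong equilibria~\cite{albers,strong}. This gives $H_k+1$. Two refinements then save $1-o(1)$ each. First, a player who leaves her optimum path also pays for edges of $E(O)$. Second, the cost of $E(O)$ cannot be concentrated on edges that almost all players use.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Designate the paths $O_i$. If all players comply, the ratio is $1$. Otherwise consider the first player who does not comply, the game of at most $k$ movers that she considers, and the SPE that she uses. Let $S$ be an inclusion-maximal committed set of this game, and let $M$ be the set of the other movers. The first mover is in $M$, so $m=|M|$ satisfies $1\le m\le k$.

For $e\in E(O)$ and $T\subseteq M$, let $q_e(T)$ be the number of $i\in T$ with $e\in O_i$, and put $q_e=q_e(M)$. Let $f_e$ be the number of players $i$ with $e\in O_i$ who are in $S$ or have arrived before this game.

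If $S\cup T$ complies, a player $i\in T$ pays at most $\sum_{e\in O_i}c_e/(f_e+q_e(T))$. Suppose instead that $S$ complies, $i\in M$ does not, and exactly $d\le m-1$ members of $M$ comply. Then the edges outside $E(O)$ have $m-d$ users, and an edge $e\in E(O)$ has at most $f_e+(m-q_e)+d$ users. So $i$ pays at least
\[
D_i(d)=\frac{K}{m-d}+\sum_{e\in E(O)\setminus O_i}\frac{c_e}{f_e+m-q_e+d}.
\]
By the maximality of $S$, every nonempty $T\subseteq M$ contains a player who violates the condition of Lemma~\ref{lem:commit}. Removing such players one at a time, we can rename the members of $M$ as $1,\ldots,m$ so that for every $i$,
\begin{equation}\label{eq:peel}
u_i:=\sum_{e\in O_i}\frac{c_e}{f_e+q_e(\{i,\ldots,m\})}\ \ge\ \min_{0\le d<m}D_i(d)\ \ge\ \frac Km .
\end{equation}

Choose an edge $e\in E(O)$ at random with probability $c_e$, and write $q=q_e$ and $f=f_e$. Summing~\eqref{eq:peel} over $i\le r$ and using $q_e(\{r+1,\ldots,m\})\ge(q_e-r)^+$, we get for every $r\le m$
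\begin{equation}\label{eq:prefix}
\frac{rK}{m}\le\sum_{i=1}^{r}u_i\le\E\big[H_{f+q}-H_{f+(q-r)^+}\big]\le\E\big[H_q-H_{(q-r)^+}\big].
\end{equation}
For $r=m$ this gives $K\le H_m\le H_k$, so the ratio is at most $H_k+1$.

For the first refinement, assume $K>0$ and let $\theta=m/\sqrt K$. We have $\frac1{m-d}\ge\frac1m+\frac d{m^2}$, and $\frac1{z+d}\ge\frac1{z+\theta+d}\ge\frac1{z+\theta}-\frac d{\theta^2}$ for $z>0$. As $d/\theta^2=Kd/m^2$ and $E(O)$ has cost $1$, it follows for every $d$ that
\[
D_i(d)\ge\frac Km+\sum_{e\in E(O)\setminus O_i}\frac{c_e}{f_e+m-q_e+\theta}.
\]
Every edge $e\in E(O)$ occurs in this sum for $m-q_e$ players $i\in M$. Summing~\eqref{eq:peel} over all $i$ therefore gives
\[
\E[H_{f+q}-H_f]\ \ge\ K+\E\Big[\frac{m-q}{f+m-q+\theta}\Big],
\]
and hence
\begin{equation}\label{eq:refined}
1+K\le\E\Big[H_{f+q}-H_f+\frac{f+\theta}{f+m-q+\theta}\Big]\le\E[H_{q+1}]+\E\Big[\frac{\theta}{m-q+\theta}\Big].
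\end{equation}
The last step is clear for $f=0$. For $f\ge1$ it follows from $H_{f+q}-H_f\le H_{q+1}-1$, since the fraction is at most $1$.

Now suppose that there are an $\varepsilon>0$ and a sequence of games and outcomes with $k\to\infty$ and ratio greater than $H_k-1+\varepsilon$. Along this sequence, eventually $H_k-2<K\le H_m\le H_k$. Thus $m\to\infty$, $K/H_m\to1$ and $\theta/m\to0$.

For the second refinement, fix $0<\alpha<\beta<1$ and apply~\eqref{eq:prefix} with $r=\lfloor\alpha m\rfloor$. If $q>\beta m$, then $H_q-H_{q-r}\le\ln\frac{q}{q-r}\le\ln\frac{\beta}{\beta-\alpha}$. Therefore
\[
\frac{rK}{m}\le H_m\Pr[q\le\beta m]+\ln\frac{\beta}{\beta-\alpha}.
\]
Divide by $H_m$, pass to the limit, and then let $\alpha$ tend to $\beta$. This yields
\begin{equation}\label{eq:spread}
\liminf\ \Pr[q\le\beta m]\ge\beta\qquad\text{for all }0<\beta<1 .
\end{equation}
The last expectation in~\eqref{eq:refined} is at most $\frac{\theta}{(1-\beta)m}+\Pr[q>\beta m]$ for every $\beta<1$, so it tends to $0$ by~\eqref{eq:spread}. Moreover, $H_{m+1}-H_{q+1}\ge\ln\frac{m+2}{q+2}\ge0$. By Fatou's lemma and~\eqref{eq:spread},
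\[
\liminf\ \E[H_{m+1}-H_{q+1}]\ \ge\ \int_0^\infty\liminf\ \Pr\Big[\frac{q+2}{m+2}\le e^{-z}\Big]\,dz\ \ge\ \int_0^\infty e^{-z}\,dz=1 .
\]
Now~\eqref{eq:refined} gives $1+K\le H_{m+1}-1+o(1)\le H_k-1+o(1)$. This is a contradiction, since the ratio is at most $1+K$.
\end{proof}

\section{Sequential Price of Stability}

In this section the players are fully farsighted and an authority chooses their order. The bounds do not depend on whether the authority can also choose the equilibrium.

\subsection{Sequential price of stability on rings}

For $1\le\ell\le n$ and $\kappa\ge0$, let $G(\ell,\kappa)$ be the multicast game on a ring with
\[
a_0=\cdots=a_{\ell-1}=\frac1\ell,\qquad a_\ell=\cdots=a_{n-1}=0,\qquad a_n=\kappa .
\]
We call the $N=n-\ell+1$ players $\ell-1,\ldots,n-1$ the \emph{crowd}. The optimum costs at most $1$, and at most one edge is unused in any profile. Hence
\begin{equation}\label{eq:crowd}
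\text{every profile of $G(\ell,\kappa)$ that uses edge $n$ has ratio at least }1+\kappa-1/\ell .
\end{equation}

\begin{theorem}\label{thm:best}
Every ring game has an order in which all SPE outcomes have ratio at most $2$. For every $n$ there is a multicast game with $n$ players on a ring in which all SPE outcomes of all orders have ratio at least $2-3/\sqrt n$.
\end{theorem}

\begin{proof}
If $K\le1$, every profile has ratio at most $2$, so let $K>1$. If only the players of a set $T$ are present and they take their paths $O_i$, they pay at most $1$ in total, so one of them pays at most $1/|T|$. Build the order by always choosing such a player from the set $T$ of remaining players.

We show by backward induction that as long as everybody has taken her optimum path, all remaining players do so. If the mover $i$ takes $O_i$, the others follow by induction, and she pays at most $1/|T|$. Otherwise she uses all edges outside $E(O)$, which have at most $|T|$ users, and she pays at least $K/|T|>1/|T|$. So the outcome is $O$.

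For the lower bound take $G(\ell,\kappa)$ with $\ell=\lceil\sqrt n\rceil$ and $\kappa=1-\ell/n<N/n$. A member of the crowd who goes left pays at least $1/n$. If the whole crowd goes right, each member pays at most $\kappa/N<1/n$. By Lemma~\ref{lem:commit}, the crowd goes right in every SPE of every order. By~\eqref{eq:crowd}, the ratio is at least $2-\ell/n-1/\ell\ge2-3/\sqrt n$.
\end{proof}

\subsection{Sequential price of stability on rings with chords}

With chords, no order guarantees a constant ratio. Our example is modeled on the lower bound of Imase and Waxman~\cite{imase} for online Steiner trees. Groups of rapidly decreasing size take the place of the adversary's order, a device similar to the one Albers~\cite{albers} used for strong equilibria.

\begin{theorem}\label{thm:chords}
For infinitely many $n$ there is a multicast game with $n$ players on a ring with non-crossing chords in which all SPE outcomes of all orders have ratio at least $(\frac14-o(1))\log_2\log_2n$.
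\end{theorem}

\begin{proof}
Let $h\ge2$ and $Q=2^h$. The vertices are $0,1,\ldots,Q$, and $t=0$. For $v\ge1$ let $b(v)$ be the largest power of two dividing $v$, and add the edge $e_v=\{v-b(v),v\}$ of cost $b(v)\,(2h-\log_2b(v))$. For odd $v$ add also the edge $\{v,v+1\}$ of cost $2h+1$. The \emph{length} of an edge $\{u,v\}$ is $|u-v|$. The edges of length $1$ and $e_Q$ form a ring, and the chords do not cross because they span dyadic intervals.

The edges of length $1$ connect all vertices at cost at most $(2h+1)Q$. The edges $e_v$ form a spanning tree $F$ of cost at least $h\sum_vb(v)=h(h+2)Q/2$. So $F$ has ratio at least $h/4$. Designate for every player her path to $t$ in $F$, which costs at most $2hQ$.

List the vertices other than $t$ as $v_1,\ldots,v_Q$ by nonincreasing $b(v)$. Let $W=2hQ+2$, and place a group of $W^{Q-g}$ players on $v_g$. Then $n\le W^Q$, so $\log_2\log_2n\le h+O(\log h)$. It remains to show, for any order and any SPE, that all players comply. We prove by induction on $g$ that the union of the first $g$ groups is committed.

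Let $v=v_g$, $b=b(v)$ and $w=W^{Q-g}$, and let $c$ be the cost of $e_v$. Call the edges $e_{v_1},\ldots,e_{v_{g-1}}$ \emph{old}. They form a tree containing $t$ and $v-b$ (for $g=1$, the single vertex $t$). Suppose that the first $g-1$ groups comply. Then every old edge has at least $wW$ users, and every other edge has fewer than $wW/(W-1)$ users. If group $g$ complies too, each of its members pays at most $\frac cw+\frac{2hQ-c}{wW}$.

We claim that on any other path from $v$ to $t$, the edges that are not old cost at least $c+1$ in total. If the path starts with $e_v$, it must later use another edge that is not old, and every edge costs at least $1$. Otherwise it does not use $e_v$ at all. Every edge other than $e_v$ with an endpoint in the open interval $(v-b,v+b)$ is either an edge $e_u$ with $b(u)<b$ or one of the added edges $\{u,u+1\}$. Such an edge is not old, and costs at least $2h-\log_2b+1$ per unit of length. The path needs length at least $b$ to leave the interval, which costs at least $c+b$. This proves the claim.

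Hence a member of group $g$ who does not comply pays at least $\frac{c+1}{w}(1-\frac1W)$. This exceeds $\frac cw+\frac{2hQ-c}{wW}$ because $W>2hQ+1$, and Lemma~\ref{lem:commit} completes the induction.
\end{proof}

\section{Potential-Optimum Price of Anarchy on Rings}

The games $G(\ell,\kappa)$ also settle the conjecture of~\cite{MM} on potential optima. Most of the work below goes into showing that they approach $2$ at the best possible rate.

\begin{theorem}\label{thm:popoa}
The supremum of the POPoA over multicast games with $n$ players on a ring is
\[
2-\frac{\ln\ln n+O(1)}{\ln n}.
\]
The lower bound holds for every potential minimizer of the constructed game.
\end{theorem}

For an integer $x$ let $\varphi(x)=\sum_{j=0}^na_jH_{|x-j|}$. For $0\le x\le n$, this is the potential of the profile that leaves edge $x$ unused. The following lemma, proved in the appendix, says that if the unused edge of a potential minimizer is cheap, then little of the cost of the ring lies near it.

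\begin{lemma}\label{lem:spread}
If $p\in\{0,\ldots,n\}$ minimizes $\varphi$ over the integers, then for every integer $R\ge1$,
\[
\sum_{j=0}^na_j\big(H_R-H_{|p-j|}\big)^+\le24Ra_p+2\sum_{j=0}^na_j .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:popoa}]
Let $n$ be large and $L=\ln n$. For the lower bound take $G(\ell,\kappa)$ with $\ell=\lceil L\rceil$ and $\kappa=1-H_\ell/H_N$. The only profile that avoids edge $n$ sends everybody left, and its potential is at least $H_N$. If the crowd goes right and the others go left, the potential is at most $\kappa H_N+H_{\ell-1}<H_N$. So every minimizer uses edge $n$. By~\eqref{eq:crowd}, its ratio is at least $2-H_\ell/H_N-1/\ell=2-(\ln L+O(1))/L$.

For the upper bound, consider a potential minimizer in any multicast game on a ring. Suppose that $i$ goes right and $j>i$ goes left. Reversing both choices removes two users from each of the edges $i+1,\ldots,j$ and changes no other load. By minimality these edges have cost $0$, so neither the potential nor the cost changes. Repeating this, we may assume that all players going left precede all players going right on the ring, so that some edge $p$ is unused. Since $\varphi(x)\ge\varphi(0)$ for $x<0$ and $\varphi(x)\ge\varphi(n)$ for $x>n$, the index $p$ minimizes $\varphi$ over the integers.

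Let $o$ be a most expensive edge, so that $\sum_{j\ne o}a_j=1$ and $K=a_o$. We may assume $p\ne o$. The ratio is then $2-\delta$ with $\delta=1-K+a_p$. Put $D=|p-o|$ and $y_j=|p-j|$. From $\varphi(p)\le\varphi(o)$ and $|o-j|\le D+y_j$ we obtain
\begin{equation}\label{eq:compare}
(1-K)H_D\ \ge\ \sum_{j\ne o}a_j\big(H_D+H_{y_j}-H_{D+y_j}\big).
\end{equation}
The expression in parentheses on the right equals $\sum_{i=1}^{\min\{D,y_j\}}\big(\frac1i-\frac1{i+\max\{D,y_j\}}\big)$. It is nonnegative, it is at least $\frac12$ for $j\ne p$, and it is at least $H_{\min\{D,y_j\}}-1$. The first two facts give $K\le1$ and $\delta\ge\frac{1-a_p}{2H_D}+a_p\ge\frac1{2H_D}$. If $D\le L$, this is more than we need.

Let $D>L$, and put $R=\lfloor\min\{L,1/a_p\}\rfloor$, where $1/0=\infty$. Then $1\le R\le D$, and the right-hand side in Lemma~\ref{lem:spread} is at most $24+2(1+K)\le28$. Since $H_{\min\{D,y_j\}}\ge H_R-(H_R-H_{y_j})^+$, inequality~\eqref{eq:compare} gives $(1-K)H_n\ge H_R-29$. Finally,
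\[
H_R\ge\ln(R+1)\ge\ln L-\ln\max\{1,a_pL\}\ge\ln L-a_pL .
\]
Therefore $\delta H_n\ge H_R-29+a_pL\ge\ln L-29$. As $H_n=L+O(1)$, the theorem follows.
\end{proof}

\section{Conclusions}

On rings, the worst-case loss under an arbitrary order is governed by how far the players look ahead, and we have determined it up to an additive term that vanishes as the lookahead grows. Choosing the order of fully farsighted players restores a tight bound of $2$ on rings, but no constant bound on general graphs.

We have no upper bound matching Theorem~\ref{thm:chords}, so the growth of the sequential price of stability for multicast games on general graphs remains open. Also open is the best order on a ring when the lookahead lies strictly between $1$ and $n$.

\appendix

\section{Proof of Lemma~\ref{lem:spread}}

For integers $x,y\ge0$ let $g_y(x)=H_{y+x}+H_{|y-x|}-2H_y$, and put $y_j=|p-j|$. Since $p$ minimizes $\varphi$,
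\begin{equation}\label{eq:second}
\Delta(x):=\varphi(p+x)+\varphi(p-x)-2\varphi(p)=\sum_{j=0}^na_j\,g_{y_j}(x)\ \ge\ 0 .
\end{equation}
We add these expressions with weight $4$ for $x=1$ and weight $\frac1{x(x-1)}$ for every $x\ge2$. The series converge absolutely, as $g_y(x)=O(\log x)$ for fixed $y$. By summation by parts, the coefficient of $a_j$ in the sum is $\Gamma(y_j)$, where
\[
\Gamma(y)=4g_y(1)+\sum_{x\ge2}\frac{g_y(x)}{x(x-1)}=5g_y(1)+\sum_{u\ge1}\frac{g_y(u+1)-g_y(u)}{u}.
\]
We have $g_0(1)=2$ and $g_y(1)=-\frac1{y(y+1)}$ for $y\ge1$. The difference $g_y(u+1)-g_y(u)$ equals $\frac1{y+u+1}-\frac1{y-u}$ for $u<y$, and $\frac1{y+u+1}+\frac1{u+1-y}$ for $u\ge y$. Using $\sum_{u\ge1}\frac1{u(u+s)}=\frac{H_s}{s}$, we find $\Gamma(0)=12$ and $\Gamma(1)=-\frac52+\frac34+\frac{\pi^2}6<0$. For $y\ge2$,
\begin{align*}
\Gamma(y)&=-\frac5{y(y+1)}+\frac{H_{y+1}}{y+1}-\frac{2H_{y-1}}{y}+\frac{H_{y-1}}{y-1}\\
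&=\frac1{y(y+1)}\Big(-4+\frac y{y+1}+\frac{2H_{y-1}}{y-1}\Big)<0 .
\end{align*}
So the weighted sum is at most $12a_p$. All its terms are nonnegative by~\eqref{eq:second}, and the weights for $R<x\le2R$ are at least $\frac1{4R^2}$. Therefore
\begin{equation}\label{eq:average}
\frac1R\sum_{x=R+1}^{2R}\Delta(x)\le48Ra_p .
\end{equation}

Fix $y\ge0$ and let $z=\max\{y,R\}$. For $R<x\le2R$ we have $H_{y+x}\ge H_z$. We claim that the average of $H_{|y-x|}$ over these $x$ is at least $H_z-4$. If $y\ge4R$, then $y-x\ge y/2$, and every term is at least $H_y-1$. If $y<4R$, we use that $|y-x|$ takes every value at most twice. The average is then at least
\[
\frac1R\sum_{i=0}^{R-1}H_{\lfloor i/2\rfloor}\ \ge\ \frac1R\sum_{i=0}^{R-1}(H_i-1)=H_R-2\ \ge\ H_z-4,
\]
because $H_z-H_R\le\ln4<2$. This proves the claim.

Consequently, the average of $g_y(x)$ over $R<x\le2R$ is at least $2H_z-2H_y-4=2(H_R-H_y)^+-4$. Substituting this into~\eqref{eq:second} and~\eqref{eq:average} and dividing by $2$ proves the lemma. \qed

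\end{document}
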